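# The Cost of Replacing Decision Trees by Shallow Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a single-hidden-layer ReLU network must be to replace an axis-aligned rule in high dimension. The rule is a box, a decision tree or a union of boxes of size $s$, and the data keep a margin from its boundary. The network is measured by its Radon total variation ($\mathcal R\mathrm{TV}$), or by its width with no restriction on the weights.

Learning the indicator as a score costs $\exp(\tilde\Theta(s^{1/2}))$ in both measures, and a single box is already a worst case. Classification costs $\exp(\tilde\Theta(s^{1/3}))$ in $\mathcal R\mathrm{TV}$, for trees and for unions of boxes. In width these two classes differ: every tree is classified by $s^{O(\log s)}$ units, whereas unions of boxes need $\exp(\tilde\Theta(s^{1/3}))$. The lower bounds hold on average under fixed distributions. For classification, no smaller network has hinge or logistic loss appreciably below that of the zero function.

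The width lower bounds come from a general theorem. On slightly noisy inputs, a shallow network with arbitrary real weights can be replaced, at almost the same loss, by a matrix whose rank is polynomial in the width.

## 1 Introduction

Decision trees and unions of boxes are the standard interpretable classifiers. Each describes a set $A\subseteq\mathbb R^d$ by a few threshold tests on single coordinates. A shallow network
$$f(x)=c+\sum_{k=1}^N a_k\,(w_k\cdot x-b_k)_+ \tag{1}$$
can imitate any such rule. We ask at what cost.

Kumar (2026) studied this question through the $\mathcal R\mathrm{TV}$ seminorm $\|\cdot\|_{\mathcal R}$. That paper shows that $\mathbf 1_A$ and several of its smoothings have infinite seminorm, and it constructs finite-seminorm scores with bounds exponential in $d$. These results concern particular surrogates. They leave open whether every good network must be large.

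**Two goals and two budgets.** Following Kumar, we distinguish *score learning*, where $f$ must be close to $\mathbf 1_A$, from *classification*, where only the thresholded output matters. We also distinguish two budgets. The seminorm is what weight decay controls. Width is harder to bound from below, because units with enormous weights can cancel.

**This paper.** We determine the worst-case cost for both goals and both budgets, up to logarithmic factors in the exponent. Definitions are in Section 3.

**Theorem 1.** *Fix a margin $\gamma\in(0,1/12]$ and an accuracy $\varepsilon\in(0,1/5]$. Over all dimensions and all rules of size $s$, the worst-case costs are as follows.*

| Rule | Classification, width | Classification, $\mathcal R\mathrm{TV}$ | Score learning, width or $\mathcal R\mathrm{TV}$ |
|---|---|---|---|
| Box | $O(s)$ | $O(s)$ | $\exp(\tilde\Theta(s^{1/2}))$ |
| Decision tree | $s^{O(\log s)}$ | $\exp(\tilde\Theta(s^{1/3}))$ | $\exp(\tilde\Theta(s^{1/2}))$ |
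| Union of boxes | $\exp(\tilde\Theta(s^{1/3}))$ | $\exp(\tilde\Theta(s^{1/3}))$ | $\exp(\tilde\Theta(s^{1/2}))$ |

**Contributions (informal).** Theorem 1 combines the following results.

1. *Noise turns width into rank* (Theorem 2). Rank lower bounds from communication complexity apply to shallow ReLU and threshold networks with arbitrary weights in both layers, once the inputs are slightly perturbed.
2. *Score learning is hard for one box* (Theorem 4). Constant $L_1(P)$ accuracy needs $\exp(\Omega(\sqrt d))$ units or seminorm.
3. *Trees are cheap to classify in width and expensive in norm* (Theorems 5 and 6). Small networks exist, but weight decay can exclude all of them.
4. *Overlapping boxes are expensive under both budgets* (Theorem 6). This holds even if one only asks for a nontrivial convex loss.

## 2 Related Work

**Trees and norm-bounded networks.** The $\mathcal R\mathrm{TV}$ framework is due to Savarese et al. (2019), Ongie et al. (2020) and Parhi and Nowak (2021). Parkinson et al. (2024) prove a norm-based depth separation for a different target. Trees embed efficiently in networks with two hidden layers (Sethi, 1990). For one hidden layer, Agarwala et al. (2021) give learnability bounds exponential in the depth of the tree, and Kumar (2026) gives seminorm bounds exponential in $d$. Both parameters can be of order $s$.

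**Width lower bounds on real inputs.** Eldan and Shamir (2016) allow arbitrary weights and use a heavy-tailed distribution. Daniely (2017), Safran et al. (2024) and Bortolotto et al. (2026) use compactly supported or Gaussian distributions and bound the weights. Safran (2026) allows arbitrary weights on a compact support of exponential radius. These results concern squared error, so they do not constrain a thresholded output.

**Threshold circuits.** Forster et al. (2001) bound the sign-rank of depth-two threshold circuits with small bottom weights. With arbitrary weights, small circuits can have sign-rank $\exp(n^{\Omega(1)})$ (Chattopadhyay and Mande, 2018), and only polynomial size lower bounds are known; see Li et al. (2026) for recent work. Theorem 2 shows that robustness of the output can replace the assumption on the weights. Its proof uses two classical devices: Diophantine rounding, as in Frank and Tardos (1987), and weight reduction by linear programming, as in Maass (1997).

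**Polynomial methods.** The exponents $1/2$ and $1/3$ originate in Boolean complexity. Our lower bounds use the pattern matrices of Sherstov (2011) and the hard matrices of Razborov (2003), Buhrman et al. (2007) and Razborov and Sherstov (2010). The matching upper bounds use polynomials due to Klivans and Servedio (2004, 2006) and Reichardt (2011). The quasi-polynomial construction combines tree balancing (Spira, 1971) with the link between maxima of affine functions and sums of exponentials (Hansen and Podolskii, 2015).

## 3 Problem Setup

**Axis-aligned rules.** A *test* is a condition $x_j>\theta$ with $\theta\in[0,1]$. A *literal* is a test or its negation. A *box* is an intersection of literals. The size of a box, or of a union of boxes, is its total number of literals. The size of a decision tree is its number of leaves. A box of size $s$ is therefore a tree of size $s+1$. We write $A\subseteq\mathbb R^d$ for the positive set and $\chi_A=2\cdot\mathbf 1_A-1$. Throughout, $s\ge2$.

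**Networks.** A network of width $N$ is a function (1) with arbitrary real parameters. The seminorm $\|f\|_{\mathcal R}$ is the least total variation of a signed measure $\alpha$ such that
$$f(x)=\text{affine}(x)+\int_{\mathbb S^{d-1}\times\mathbb R}\big[(w\cdot x-b)_+-(-b)_+\big]\,d\alpha(w,b). \tag{2}$$
This agrees with the Radon-domain definition (Ongie et al., 2020). On $[0,1]^d$, units with $|b|>\sqrt d$ are affine, so there we may assume $|b|\le\sqrt d$.

**Learning goals.** For $0<\gamma\le1$, the margin set is
$$\Omega_\gamma(A)=\{x\in[0,1]^d:\operatorname{dist}_\infty(x,\partial A)\ge\gamma\}.$$
We say that $f$ *learns the score* if $|f-\mathbf 1_A|\le\varepsilon$ on $\Omega_\gamma(A)$. It *classifies* $A$ if $\chi_Af\ge1$ there. The constant $1$ is irrelevant for width: by compactness, any network that recovers $A$ on $\Omega_\gamma(A)$ at some threshold can be shifted and rescaled to classify $A$.

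A *margin distribution* is an absolutely continuous probability measure supported on $\Omega_{1/12}(A)$. It satisfies Kumar's tube-mass condition with every exponent.

**Three known facts.** A *rectangle* is a product set $Y'\times U'$.

- **(F1)** There is $c_0\in(0,1]$ such that, for every $n$, some $\phi:\{0,1\}^n\to\mathbb R$ has $\sum|\phi|=1$ and $\phi(0)>1/3$, and is orthogonal to all polynomials of degree less than $c_0\sqrt n$. This is the dual form of the approximate degree bound for NOR (Nisan and Szegedy, 1994).
- **(F2)** Let $\mathrm{OMB}(z)=\operatorname{sgn}(1+\sum_{i\le n}(-2)^iz_i)$. There is a distribution $\mu$ on pairs $y,u\in\{0,1\}^n$ such that $|\mathbb E_\mu[\mathrm{OMB}(y\wedge u)\mathbf 1_Q]|\le\exp(-\Omega(n^{1/3}))$ for every rectangle $Q$ (Buhrman et al., 2007; see also Sherstov, 2011).
- **(F3)** For $0<\varepsilon\le1/3$, every AND/OR/NOT formula with $s$ leaves is within $\varepsilon$, on the Boolean cube, of a $[0,1]$-valued polynomial of degree $O(\sqrt s\log(1/\varepsilon))$ (Reichardt, 2011, with Beals et al., 2001).

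## 4 From Shallow Networks to Low-Rank Matrices

We treat the slightly larger class
$$f(x)=\sum_{k=1}^N A_k(x)\,\mathbf 1\{x\in H_k\},\qquad A_k\text{ affine},\quad H_k\text{ a halfspace}. \tag{3}$$
It contains ReLU networks and threshold networks, with two extra terms for the output bias.

Let $X=\{0,1,2\}^d$. Give each $x\in X$ a target set $I_x$, equal to one of $\{0\}$, $\{1\}$, $[1,\infty)$ and $(-\infty,-1]$. Then $\operatorname{dist}(\cdot,I_x)$ is an absolute loss or a hinge loss.

**Theorem 2 (Width to rank).** *Let $0<\gamma,\eta\le1$, and let $\Lambda\ge1$ be an integer. Let $\pi$ be a distribution on $X$ whose nonzero masses are at least $2^{-\Lambda}$. For $f$ of the form (3), put*
$$\mathcal E=\mathbb E\operatorname{dist}\big(f(x+\xi),I_x\big),$$
*where $x\sim\pi$ and, independently, $\xi$ is uniform on $[-\gamma,\gamma]^d$. There are $g:X\to\mathbb R$ and a positive integer $R\le(2Nd\Lambda/(\gamma\eta))^{C}$, with $C$ absolute, such that:*

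1. *the matrix $[g(y+u)]_{y,u\in\{0,1\}^d}$ has rank at most $R$ and entries bounded by $2^R$ in absolute value;*
2. *$\mathbb E_\pi\operatorname{dist}(g(x),I_x)\le(1+\eta)\mathcal E+2^{-\Lambda-1}$.*

*Proof outline.* Sample $f$ along a short, very fine arithmetic progression near each $x$. The step size can be chosen so that all halfspaces have integer weights on these points. Linear programming then replaces the affine functions $A_k$ by ones with singly exponential coefficients. Finally, average along the progression with a polynomial kernel whose tails are small enough to absorb those coefficients. Each unit becomes a low-rank matrix. The full proof is in Appendix A. ∎

The *sign-rank* of a sign matrix is the least rank of a real matrix with the same signs.

**Corollary 3.** *Let $\chi:X\to\{\pm1\}$, and let $f$ be of the form (3). Suppose that $\chi(x)f(x+\xi)\ge1$ for all $x\in X$ and $\|\xi\|_\infty\le\gamma$. Then $[\chi(y+u)]$ has sign-rank at most $(2Nd/\gamma)^{O(1)}$.*

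*Proof.* Take $\pi$ uniform, $\Lambda=2d$ and $\eta=1$. Since $\mathcal E=0$, every $x$ satisfies $\chi(x)g(x)\ge1/2$. ∎

For example, the parity of the number of coordinates above $3/2$ gives a Hadamard matrix. Its sign-rank is at least $2^{d/2}$ (Forster, 2002), so $N\ge\gamma\,2^{\Omega(d)}$. The corollary fails without the perturbation, by the example of Chattopadhyay and Mande (2018).

## 5 Approximation of Decision Trees via Shallow Networks

We first consider score learning. Here and below, $c>0$ is an absolute constant.

**Theorem 4.**

*(a) Let $A$ be a tree or a union of boxes of size $s$, and let $0<\varepsilon\le1/3$. Some network learns its score with width and seminorm at most*
$$\exp\big(O(\sqrt s\,\log(s/\gamma)\log(1/\varepsilon))\big).$$
*This network takes values in $[-\varepsilon,1+\varepsilon]$ on $[0,1]^d$.*

*(b) For all large $s$, there are a box $A=\{x:x_j\le2/3\text{ for all }j\}$ in dimension $d\le s$ and a margin distribution $P$ such that*
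$$\mathbb E_P|f-\mathbf 1_A|>1/5$$
*whenever $f$ has width at most $e^{c\sqrt s}$ or $\|f\|_{\mathcal R}\le e^{c\sqrt s}$.*

*Proof outline.* For (a), a bounded polynomial of degree $D$ in the tests can be smoothed into a network of size $(s/\gamma)^{O(D)}$. For (b), after rescaling, the point $y+u$ lies in the box exactly when $y$ and $u$ have disjoint supports. Theorem 2 turns a small network into a low-rank approximation of set disjointness, and no such approximation exists. See Appendices B and C. ∎

**Remark (Calibration under a tube-mass condition).** Suppose that $P$ is supported on $[0,1]^d$ and $P(\operatorname{dist}_\infty(x,\partial A)<\gamma)\le C\gamma^\beta$. The network in (a) then has $L_1(P)$ error at most $\varepsilon+2C\gamma^\beta$. Since $\gamma$ enters the exponent only through its logarithm, the exponent $1/2$ also governs this setting.

## 6 When Is Classification Easy?

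Thresholding reduces the cost for all three classes, but by very different amounts.

**Theorem 5 (Upper bounds).**

*(a) A box of size $s$ is classified by a network of width $s$ and seminorm at most $2s/\gamma$.*

*(b) A tree of size $s$, of any depth, is classified by a network of width $(s/\gamma)^{O(\log s)}$.*

*(c) A tree or a union of boxes of size $s$ is classified by a network whose width and seminorm are at most $\exp(O(s^{1/3}\log^2s\,\log(s/\gamma)))$.*

*Proof outline.* For (a), add up the violations of the literals. For (b), locate the leaf by $O(\log s)$ questions of the form "does $x$ reach this node?". We encode the possible answers by affine functions so that the largest one carries the correct label. A steep convex activation then makes that one dominate. Part (c) uses sign-representing polynomials. See Appendices C and D. ∎

**Theorem 6 (Lower bounds).** *For all large $s$, there are a set $A$ and a margin distribution $P$ such that*
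$$\mathbb E_P(1-\chi_Af)_+\ge1-e^{-cs^{1/3}}$$
*in each of the following two settings.*

*(a) $A$ is a tree of size at most $s$, and $f$ is any function with $\|f\|_{\mathcal R}\le e^{cs^{1/3}}$.*

*(b) $A$ is a union of boxes of size at most $s$, and $f$ is any network of width at most $e^{cs^{1/3}}$ or any function with $\|f\|_{\mathcal R}\le e^{cs^{1/3}}$.*

The proof is in Appendix B. The zero function has hinge loss $1$, so the loss stays essentially trivial up to size $e^{cs^{1/3}}$. By Theorem 5(c), it drops to zero at size $\exp(\tilde O(s^{1/3}))$.

**Remark (Other losses).** Let $\ell\ge0$ be convex with $\ell'(0)<0$. Then $\ell(t)\ge\ell(0)(1-\lambda t)_+$ for $\lambda=|\ell'(0)|/\ell(0)$. Applying Theorem 6 to $\lambda f$ therefore covers every such loss. In particular, the logistic loss is at least $(1-e^{-cs^{1/3}})\log2$.

**Remark (Weight decay).** The proof of (a) gives $\mathbb E_P(1-\chi_Af)_+\ge1-e^{-\Omega(s^{1/3})}\|f\|_{\mathcal R}$. Weight decay dominates the seminorm. Unless its coefficient is exponentially small, the zero network is thus a global minimizer of the regularized hinge risk. Yet a network of quasi-polynomial width has zero loss.

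**Remark (One more layer).** Let $V_i(x)$ be the sum of the positive parts of the violations of the $i$th nonempty box. Then $\sum_i(1-V_i/\gamma)_+$ is at least $1$ on $A$ and vanishes on $\Omega_\gamma(A)\setminus A$. Two hidden layers with $O(s)$ units therefore solve the tasks in Theorems 4(b) and 6(b) exactly.

## 7 Conclusion and Future Work

For shallow ReLU networks, the gap between score learning and classification is a gap between the exponents $1/2$ and $1/3$. Large weights do not change the exponent for score learning, or for classifying unions of boxes. For classifying a single tree, they reduce the cost to quasi-polynomial.

**Future Directions.** We do not know whether polynomial width suffices in Theorem 5(b). Theorem 6 concerns exact classification and convex losses, and it does not give a constant misclassification probability. Our hard distributions have dependent coordinates, and product distributions may be much easier. Finally, Theorem 2 uses piecewise linearity, and it would be useful to have a version for smooth activations with unrestricted weights.

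## References

- A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang, Q. Zhang. One network fits all? Modular versus monolithic task formulations in neural networks. arXiv:2103.15261, 2021.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Inf. Process. Lett.*, 1992.
- C. Bortolotto, F. Ganacim, R. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
- H. Buhrman, N. Vereshchagin, R. de Wolf. On computation and communication with small bias. *CCC*, 2007.
- A. Chattopadhyay, N. Mande. A short list of equalities induces large sign rank. *FOCS*, 2018.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
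- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- J. Forster, M. Krause, S. Lokam, R. Mubarakzjanov, N. Schmitt, H. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.
- A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- K. Hansen, V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. *Inf. Comput.*, 2015.
- A. Klivans, R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 2004.
- A. Klivans, R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 2006.
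- A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.
- J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
- W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.*, 1997.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- R. Parhi, R. Nowak. Banach space representer theorems for neural networks and ridge splines. *JMLR*, 2021.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.
- A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.
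- A. Razborov, A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM J. Comput.*, 2010.
- B. Reichardt. Reflections for quantum query algorithms. *SODA*, 2011.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- I. Sethi. Entropy nets: from decision trees to neural networks. *Proc. IEEE*, 1990.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- A. Sherstov, P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$. arXiv:1901.00988, 2019.
- P. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Hawaii Int. Conf. System Sciences*, 1971.

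## Supplementary Materials

- Appendix A: proof of Theorem 2.
- Appendix B: proofs of Theorems 4(b) and 6.
- Appendix C: proofs of Theorems 4(a) and 5(c).
- Appendix D: proofs of Theorems 5(a) and 5(b).

## Appendix A. From Width to Rank

If $\mathcal E\ge1$, take $g=0$. So assume $\mathcal E<1$. In this appendix, "polynomial" means at most $(2Nd\Lambda/(\gamma\eta))^{O(1)}$. Put
$$\tau=\frac\eta8,\qquad \rho=\frac{\tau\gamma}{d},\qquad \delta=\frac{\tau}{8Nd},\qquad \epsilon=2^{-\Lambda-3}.$$

### A.1 Integer weights along a progression

Write $\partial H_k=\{x:w_k\cdot x=b_k\}$. For $v$ uniform on $[-1,1]^d$, the event $|w_k\cdot v|<\|w_k\|_\infty/(2N)$ has probability at most $1/(2N)$. Fix a $v$ that avoids all $N$ events. Rescale each $(w_k,b_k)$ so that
$$w_k\cdot v=1,\qquad\text{and hence}\qquad 1/d\le\|w_k\|_\infty\le2N.$$

Let $q_0=\lceil2/(\tau\rho)\rceil$. Apply Dirichlet's simultaneous approximation theorem to the $Nd$ coordinates of the vectors $q_0w_k$. It gives an integer $q$ and vectors $n_k\in\mathbb Z^d$ with
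$$q_0\le q\le q_0\lceil1/\delta\rceil^{Nd},\qquad \|qw_k-n_k\|_\infty\le\delta.$$
Thus $\log q$ is polynomial. Set $J=\lfloor\rho q\rfloor$ and $S=7dNq$. Then
$$J\ge\rho q/2\ge1/\tau,\qquad |n_k\cdot x|+J\le S\quad(x\in X).$$

Draw $\zeta$ uniformly from $[-(\gamma-\rho),\gamma-\rho]^d$, and let $\beta_k=q(w_k\cdot\zeta-b_k)$. Call $\zeta$ *good* if $\operatorname{dist}(\beta_k,\mathbb Z)>2d\delta$ for every $k$. Condition on all coordinates of $\zeta$ except one at which $w_k$ is largest in absolute value. Then $\beta_k$ is uniform on an interval of length at least $q\gamma/d\ge1$, so it violates the condition with probability at most $8d\delta$. Hence $\zeta$ is good with probability at least $1-\tau$.

For each integer $|j|\le J$, the vector $\zeta+jv/q$ is uniform on a subcube of $[-\gamma,\gamma]^d$ of relative volume $(1-\tau/d)^d\ge1-\tau$. The loss is nonnegative, so there is a good $\zeta$ for which $F(x,j):=f(x+\zeta+jv/q)$ satisfies
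$$\mathbb E_\pi\frac1{2J+1}\sum_{|j|\le J}\operatorname{dist}(F(x,j),I_x)\le\frac{\mathcal E}{(1-\tau)^2}. \tag{4}$$
Fix this $\zeta$. For $x\in X$,
$$q\big(w_k\cdot(x+\zeta+jv/q)-b_k\big)=(n_k\cdot x+j)+\beta_k+(qw_k-n_k)\cdot x.$$
The last term has absolute value at most $2d\delta$. Since $\zeta$ is good, the expression is nonzero and its sign depends only on the integer $n_k\cdot x+j$. So there are sets $Z_k\subseteq\mathbb Z\cap[-S,S]$ such that, for $|j|\le J$, the function $F$ has the form
$$F_a(x,j)=\sum_{k=1}^N(a_{k}+a_{k}'j+a_k''\cdot x)\,\mathbf 1\{n_k\cdot x+j\in Z_k\}. \tag{5}$$
Here $a$ collects all $M=N(d+2)$ coefficients. We use (5) to define $F_a(x,j)$ for all $a\in\mathbb R^M$ and all $j\in\mathbb Z$.

### A.2 Bounding the coefficients

For $x\in\operatorname{supp}\pi$ and $|j|\le J$, round $\operatorname{dist}(F(x,j),I_x)$ up to a multiple $r_{x,j}$ of $\epsilon$. By (4), the average of these numbers is at most $\mathcal E(1-\tau)^{-2}+\epsilon\le2$. Hence $r_{x,j}\le2^{\Lambda+1}(2J+1)$. The conditions
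$$\operatorname{dist}(F_a(x,j),I_x)\le r_{x,j}\qquad(x\in\operatorname{supp}\pi,\ |j|\le J) \tag{6}$$
form a feasible system of linear inequalities in $a$. After multiplication by $1/\epsilon$, its data are integers of absolute value at most $H=2^{2\Lambda+6}J$.

A minimal face of a nonempty polyhedron is an affine subspace obtained by making some constraints tight. Cramer's rule therefore gives a solution of (6) with
$$\|a\|_\infty\le W:=(MH)^M.$$
This bound does not depend on the number of constraints, and $\log W$ is polynomial. Fix this $a$. For every $x\in X$,
$$|F_a(x,j)|\le3NWS\ \text{ for all }j,\qquad F_a(x,j)=0\ \text{ for }|j|>2S. \tag{7}$$

### A.3 Averaging with a polynomial kernel

Let $J_1=\lceil\tau J\rceil\le2\tau J$ and $J_2=J-J_1$. The essential point is that the bound
$$3S/J_1\le T:=42dN/(\tau\rho)$$
does not involve $q$. Hence $m=\lceil T^2\log(15NWS^2/\epsilon)\rceil$ is polynomial. Define
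$$\kappa_0(j)=\Big(1-\frac{j^2}{9S^2}\Big)^m,\qquad Z=\sum_{|j|\le J_1}\kappa_0(j)\ge1,\qquad \kappa(j)=\frac{\sum_{|i|\le J_2}\kappa_0(j-i)}{Z\,(2J_2+1)}.$$
The function $\kappa$ is a polynomial of degree $2m$. Define $\bar\kappa$ by the same formula, with $\kappa_0$ set to zero outside $[-J_1,J_1]$. Then $\bar\kappa$ is a probability distribution on the integers $|j|\le J$, and
$$\bar\kappa(j)\le\frac1{2J_2+1}\le\frac1{(1-2\tau)(2J+1)}.$$
For $|j|\le2S$, all arguments $j-i$ lie in $[-3S,3S]$. Therefore $0\le\kappa(j)-\bar\kappa(j)\le e^{-m/T^2}$.

Set
$$g(x)=\sum_{j\in\mathbb Z}\kappa(j)F_a(x,j).$$
By (7) and the choice of $m$, this is within $\epsilon$ of $\sum_j\bar\kappa(j)F_a(x,j)$. In particular $|g|\le3NWS+1$. The loss is convex and $1$-Lipschitz, so (6) gives
$$\mathbb E_\pi\operatorname{dist}(g(x),I_x)\le\frac{\mathcal E(1-\tau)^{-2}+\epsilon}{1-2\tau}+\epsilon\le(1+\eta)\mathcal E+2^{-\Lambda-1}.$$

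It remains to bound the rank. Substitute $t=n_k\cdot x+j$ in the $k$th term:
$$g(x)=\sum_k\sum_{t\in Z_k}\kappa(t-n_k\cdot x)\big(a_k+a_k'(t-n_k\cdot x)+a_k''\cdot x\big).$$
The sets $Z_k$ do not depend on $x$. Thus
$$g(x)=\sum_k\big[p_k(n_k\cdot x)+(a_k''\cdot x)\,\tilde p_k(n_k\cdot x)\big]$$
for univariate polynomials $p_k,\tilde p_k$ of degree at most $2m+1$.

For such a polynomial $p$, the matrix $[p(n_k\cdot y+n_k\cdot u)]$ has rank at most $2m+2$. Multiplying it entrywise by $a_k''\cdot y+a_k''\cdot u$ at most doubles the rank. So $[g(y+u)]$ has rank at most $6N(m+1)$. Both this number and $\log(3NWS+1)$ are polynomial, which proves Theorem 2. ∎

## Appendix B. Lower Bounds

We describe the hard instances in the coordinates $t_j=3x_j-\frac12$. This change does not affect width. All thresholds lie at $t_j\in\{\frac12,\frac32\}$. The data are a random point of $\{0,1,2\}^d$ plus independent uniform noise on $[-\frac14,\frac14]^d$. In the original coordinates this is a margin distribution, and the noise does not change the label.

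### B.1 Three lemmas

The first lemma is the standard sampling argument, as in Barron (1993).

**Lemma 7.** *If $\|f\|_{\mathcal R}\le B$, then for every $N$ some network of width $N+2$ and seminorm at most $B$ is within $8B\sqrt{d/N}$ of $f$ on $[0,1]^d$.*

*Proof.* Use (2) with $|b|\le\sqrt d$. Two units represent the affine part. Sample $N$ units independently from $|\alpha|/\|\alpha\|$, with output weights $\pm\|\alpha\|/N$ according to the sign of $\alpha$. By symmetrization and the contraction principle, the expected uniform error is at most
$$4B\,\mathbb E\sup_{x\in[0,1]^d}\Big|\frac1N\sum_i\sigma_i(w_i\cdot x-b_i)\Big|\le8B\sqrt{d/N},$$
where the $\sigma_i$ are independent random signs. ∎

Below, expectations without a subscript are uniform. Call $\psi:\{0,1\}^n\to\mathbb R$ a *$D$-witness* if $\mathbb E|\psi|=1$ and $\psi$ is orthogonal to all polynomials of degree less than $D$. The next lemma is essentially due to Razborov and Sherstov (2010). The short proof follows the approach of Sherstov and Wu (2019).

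**Lemma 8.** *Split $z\in\{0,1\}^{m^3}$ into $m$ groups of $r=m^2$ bits. Let $\chi(z)=1$ if some group is all zero, and $\chi(z)=-1$ otherwise. There is a $c_0m$-witness $\psi$ with $\chi\psi\ge8^{-m}/12$ everywhere.*

*Proof.* Take $\phi$ from (F1) on $r$ bits. Since $\sum\phi=0$, its positive part has mass less than $1/6$ away from $0$. On nonzero strings put
$$\beta=\phi_+/\phi(0)+2^{-r-2},\qquad \alpha=\phi_-/\phi(0)+2^{-r-2},$$
and let both vanish at $0$. Let $\delta_0$ be the indicator of $0$. Then
$$\delta_0+\beta-\alpha=\phi/\phi(0),\qquad \theta:=\textstyle\sum\beta<3/4,\qquad \sum\alpha=1+\theta.$$
Define
$$\Psi=(\delta_0+\beta)^{\otimes m}-\alpha^{\otimes m}-(\beta-\theta\delta_0)^{\otimes m}.$$

The difference of the first two terms telescopes into tensor products that each have a factor $\phi/\phi(0)$. It is therefore orthogonal to degrees below $c_0m$. The last term is orthogonal to degrees below $m$, because each of its factors sums to zero. Also $\sum|\Psi|\le3\cdot2^m$.

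If $z$ has no zero group, then $\Psi(z)=-\prod\alpha$. If it has $k\ge1$ zero groups, then $\Psi(z)=(1-(-\theta)^k)\prod\beta$, with the product over the other groups. In both cases $\chi\Psi\ge\frac142^{-(r+2)m}$. Take $\psi=2^{rm}\Psi/\sum|\Psi|$. ∎

We now set up Sherstov's pattern matrices. Let $d=2bn$. Index the coordinates by $(i,p,\sigma)\in[n]\times[b]\times\{0,1\}$, and call those with first index $i$ the $i$th block. Define:

- $Y$ as the set of $y\in\{0,1\}^d$ with $y_{i,p,0}+y_{i,p,1}=1$ for all $i,p$;
- $U$ as the set of $u\in\{0,1\}^d$ with exactly one $1$ in each block, at a position $(p_i,\sigma_i)$;
- $z_i(y,u)=y_{i,p_i,\sigma_i}=y_{i,p_i,0}\oplus\sigma_i$.

Thus $z_i=1$ exactly when block $i$ of $y+u$ contains a $2$. If either of $y,u$ is fixed and the other is uniform, then $z$ is uniform. We regard functions of $z$ as matrices on $Y\times U$.

**Lemma 9.** *Let $\psi$ be a $D$-witness. Let $G$ be a matrix on $Y\times U$ with rank at most $R$ and $\max|G|\le2^R$. For every $0<\eta<1$ there is a rectangle $Q$ with $\mathbb E[|\psi|\mathbf 1_{Q^c}]\le2\eta$ and*
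$$\big|\mathbb E[\psi G\mathbf 1_Q]\big|\le8R^4\eta^{-2}\,b^{-D/2}\,\big(1+\mathbb E[|G|\mathbf 1_Q]\big).$$

*Proof.* We first remove outliers, in the spirit of Dunagan and Vempala (2004). Let $\tau=\eta/(R+1)$ and $Q_0=Y\times U$. Given a rectangle $Q_i$, put $V_i=\mathbb E[|G|\mathbf 1_{Q_i}]$.

The rows of $G\mathbf 1_{Q_i}$ span a subspace of $L_1(U)$ of dimension at most $R$. Choose an Auerbach basis $(e_l)$ of it, so that the basis vectors and the coordinate functionals all have norm one. Every row $h$ then satisfies
$$|h(u)|\le\|h\|_1\sum_l|e_l(u)|.$$
Delete the rows with $\|h\|_1>V_i/\tau$ and the columns with $\sum_l|e_l(u)|>R/\tau$. By Markov's inequality, this removes at most a $\tau$ fraction of each of $Y$ and $U$. On the remaining rectangle $Q_{i+1}$ we have $|G|\le RV_i/\tau^2$.

Since $1+V_0\le2^{R+1}$, some $i\le R$ satisfies $1+V_i\le2(1+V_{i+1})$. Take $Q=Q_{i+1}$. It omits at most an $\eta$ fraction of the rows and of the columns. The density $|\psi|$ has uniform marginals, so $\mathbb E[|\psi|\mathbf 1_{Q^c}]\le2\eta$. Moreover,
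$$\max_Q|G|\le8R^3\eta^{-2}\big(1+\mathbb E[|G|\mathbf 1_Q]\big). \tag{8}$$

Next we recall Sherstov's spectral bound. Let $(Kh)(y)=\mathbb E_u[\psi(z(y,u))h(u)]$. For $E\subseteq[n]$, let $h_E(p)=\mathbb E_\sigma[h(p,\sigma)(-1)^{\sum_{i\in E}\sigma_i}]$. Fourier expansion of $\psi$ gives
$$(Kh)(y)=\sum_{|E|\ge D}\hat\psi(E)\,b^{-|E|}\sum_{p_E\in[b]^E}\mathbb E[h_E\mid p_E]\prod_{i\in E}(-1)^{y_{i,p_i,0}}.$$
These characters of $y$ are distinct, and $|\hat\psi(E)|\le1$. By Jensen's inequality and Parseval's identity,
$$\|Kh\|_2^2\le\sum_{|E|\ge D}b^{-|E|}\,\mathbb Eh_E^2\le b^{-D}\|h\|_2^2.$$

As an integral kernel, $G\mathbf 1_Q$ has rank at most $R$ and hence trace norm at most $\sqrt R\max_Q|G|$. So $|\mathbb E[\psi G\mathbf 1_Q]|\le b^{-D/2}\sqrt R\max_Q|G|$. Now apply (8). ∎

### B.2 Proof of Theorem 4(b)

Take $b=2$, $n=\lfloor s/4\rfloor$ and $A=\{t:t_j\le3/2\text{ for all }j\}$. Then $\mathbf 1_A(y+u)=\mathbf 1\{z=0\}$. Let $\psi=2^n\phi$, with $\phi$ from (F1).

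Draw $(y,u)$ with density $0.99|\psi|+0.01$. Let $\pi$ be the law of $y+u$, and let $P$ be its noisy version. The nonzero masses of $\pi$ are at least $2^{-\Lambda}$ for $\Lambda=2d+7$.

Suppose that a network of width $N$ has $L_1(P)$ error at most $1/4$. Theorem 2 with $\eta=0.01$ gives $R\le(Nd)^{O(1)}$ and a matrix $G=[g(y+u)]$ with error below $0.255$ under this density. Hence
$$\mathbb E\big[|\psi|\,|G-\mathbf 1\{z=0\}|\big]\le0.26,\qquad\mathbb E|G|\le27.$$
Also $\mathbb E[\psi\mathbf 1\{z=0\}]=\phi(0)>1/3$. For the rectangle of Lemma 9, with $\eta=0.01$, we obtain
$$\tfrac13-0.02-0.26\le\mathbb E[\psi G\mathbf 1_Q]\le O(R^4)\,2^{-c_0\sqrt n/2}.$$
Thus $N\ge\exp(\Omega(\sqrt s))$.

Finally, let $f$ have seminorm $B$ and error at most $1/5$. Lemma 7 gives a network of width $O(1+dB^2)$ with error at most $1/4$. So $B\ge\exp(\Omega(\sqrt s))$. ∎

### B.3 Proof of Theorem 6(b)

Let $b=\lceil16^{2/c_0}\rceil$ and $n=m^3$, where $m$ is the largest integer with $d=2bm^3\le s$. Split the $n$ blocks into $m$ equal groups. Let $A$ be the union of the $m$ boxes
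$$\{t:t_j\le3/2\text{ for every coordinate }j\text{ of group }i\},\qquad i=1,\dots,m.$$
Its size is $d$, and $\chi_A(y+u)$ is the function $\chi(z)$ of Lemma 8. Draw $(y,u)$ with the density $|\psi|$ from that lemma, and define $\pi$ and $P$ as before. We may take $\Lambda=2d+3m+4$.

Let $\eta=2^{-c_1m}$, for a small constant $c_1\in(0,1)$ chosen below. Suppose that a network of width $N$ has hinge loss at most $1-5\eta$. Theorem 2 gives $R\le(Nd/\eta)^{O(1)}$ and a matrix $G$ with
$$\mathbb E\big[|\psi|(1-\chi G)_+\big]\le1-3\eta.$$
Take $Q$ from Lemma 9 and put $\Delta=\mathbb E[\psi G\mathbf 1_Q]$. Since $\psi=|\psi|\chi$ and $\chi G\ge1-(1-\chi G)_+$,
$$\Delta\ge(1-2\eta)-(1-3\eta)=\eta.$$
Since $|G|\le\chi G+2(1-\chi G)_+$,
$$\mathbb E[|\psi||G|\mathbf 1_Q]\le\Delta+2\le3\Delta/\eta.$$
The pointwise bound $|\psi|\ge8^{-m}/12$ now gives $1+\mathbb E[|G|\mathbf 1_Q]\le37\cdot8^m\Delta/\eta$. As $b^{-c_0m/2}\le16^{-m}$, Lemma 9 yields
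$$\Delta\le296\,R^4\eta^{-3}\,2^{-m}\Delta.$$
Therefore $(Nd/\eta)^{O(1)}\ge2^m$. For $c_1$ small enough, this forces $N\ge2^{\Omega(m)}$, where $m=\Theta(s^{1/3})$.

If $f$ has seminorm $B$ and hinge loss at most $1-6\eta$, Lemma 7 gives a network of width $O(1+dB^2/\eta^2)$ with loss at most $1-5\eta$. After decreasing $c_1$ if necessary, we get $B\ge2^{\Omega(m)}$. ∎

### B.4 Proof of Theorem 6(a)

Let $n=\lfloor s/3\rfloor-1$ and $d=n+1$. Put $\omega(t_0)=-1$ for $t_0\in(\frac12,\frac32]$, and $\omega(t_0)=1$ otherwise. Define
$$\chi_A(t)=\omega(t_0)\,\mathrm{OMB}\big(\mathbf 1\{t_1>\tfrac32\},\dots,\mathbf 1\{t_n>\tfrac32\}\big).$$
The value of OMB is determined by its last nonzero input. So $A$ is a tree with $3(n+1)$ leaves.

Before adding noise, let $t_0$ take the values $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Independently, let $(t_1,\dots,t_n)=y+u$ with $(y,u)\sim\mu$ from (F2). Both $\omega(t_0)$ and $t_0\omega(t_0)$ have mean zero. Hence $\chi_A$ is orthogonal under $P$ to every affine function.

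Consider a unit with $\|w\|_2=1$ and $|b|\le\sqrt d$, and condition on $t_0$ and the noise. Then $w\cdot x-b=h_1(y)+h_2(u)$ with $|h_1|,|h_2|\le3\sqrt d$. We have
$$(h_1(y)+h_2(u))_+=\int_{-3\sqrt d}^{3\sqrt d}\mathbf 1\{h_1(y)>r\}\,\mathbf 1\{h_2(u)>-r\}\,dr.$$
Each integrand is the indicator of a rectangle. By (F2) and (2),
$$|\mathbb E_P[\chi_Af]|\le6\sqrt d\,e^{-\Omega(n^{1/3})}\|f\|_{\mathcal R}.$$
The claim follows because $(1-\chi_Af)_+\ge1-\chi_Af$. ∎

## Appendix C. Upper Bounds via Polynomials

We discard untested coordinates, so that $d\le s$. Let $z(x)$ be the vector of the at most $s$ tests. Let $\xi$ have independent coordinates, each a sum of three independent uniform variables on $(-\gamma/3,\gamma/3)$. For $x\in\Omega_\gamma(A)$, the points $x$ and $x+\xi$ have the same label.

**Lemma 10.** *Let $p$ be a polynomial of degree at most $D$ with $|p|\le V$ on the Boolean cube, where $D,V\ge1$. For $0<\varepsilon\le1$, some network of width and seminorm at most $(V/\varepsilon)^2(s/\gamma)^{O(D)}$ is within $\varepsilon$ of $\bar p(x)=\mathbb E_\xi\,p(z(x+\xi))$ on $[0,1]^d$.*

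*Proof.* Make $p$ multilinear. Each coefficient is an alternating sum of at most $2^D$ values of $p$. So the absolute values of the coefficients sum to at most $V(2s+2)^D$.

A product of tests on one coordinate is a single test. Each monomial therefore averages to a product of at most $D$ factors $h(x_j-\theta)$ in distinct coordinates, where $h(t)=\Pr(t+\xi_1>0)$.

On $[-1,1]$, the function $h$ is the $2\pi$-periodic square wave convolved with the law of $\xi_1$. Its Fourier coefficients satisfy $|\hat h_k|=O(\gamma^{-3}k^{-4})$ for $k\ne0$, so $\sum_k|\hat h_k|(1+|k|)^2=O(\gamma^{-3})$. Multiplying these series gives, on the cube,
$$\bar p(x)=\sum_\omega r_\omega\cos(\omega\cdot x+\varphi_\omega),\qquad\sum_\omega|r_\omega|(1+\|\omega\|_2)^2\le V(s/\gamma)^{O(D)}.$$

By Taylor's formula with integral remainder, each cosine agrees on the cube with a function (2) of mass at most $2\sqrt d\,\|\omega\|_2^2$. Sum these representations and apply Lemma 7. ∎

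**Proof of Theorem 4(a).** A tree or a union of boxes of size $s$ is a formula with $O(s)$ leaves in its tests. Apply (F3) and then Lemma 10, each with accuracy $\varepsilon/2$. ∎

**Proof of Theorem 5(c).** It suffices to find a polynomial $p$ such that:

- $\chi_A(x)\,p(z(x))\ge1$ for all $x$;
- $\deg p=O(s^{1/3}\log^2s)$;
- $|p|\le\exp(O(s^{1/3}\log s))$ on the Boolean cube.

We then apply Lemma 10 with $\varepsilon=1/2$ and double the network.

The constructions follow Klivans and Servedio (2004, 2006). Let $h=\lceil s^{2/3}\rceil$, let $T_k$ be the Chebyshev polynomial, and put
$$q(t)=\Big(\frac{T_k(1+(1-t)/h)}{T_k(1+1/h)}\Big)^2.$$
Since $T_k(1+1/h)\ge\frac12(1+h^{-1/2})^k$, some $k=O(\sqrt h\log s)$ gives $q(0)=1$ and $0\le q\le1/(4s)$ on $[1,h]$.

*Unions of boxes.* Let $\nu_i(z)$ count the violated literals of box $i$. At most $s^{1/3}$ boxes have more than $h$ literals. Let $\Pi$ be the product of their $\nu_i$, and let $\Sigma$ be the sum of $q(\nu_i)$ over the remaining boxes. Set
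$$p=1+8\,\Pi\cdot(\Sigma-\tfrac12).$$
If the point lies in one of the large boxes, then $\Pi=0$ and $p=1$. Otherwise $\Pi\ge1$. In that case $\Sigma\ge1$ on $A$ and $\Sigma\le1/4$ off $A$, so $\chi_Ap\ge1$.

*Trees.* A tree of size $s$ is a decision list of $s$ conjunctions $t_1,\dots,t_s$, each with at most $\log_2s$ literals and with $t_s\equiv1$ (Blum, 1992). To see this, recursively list the smaller subtree first, adding the literal that leads to it, and then list the larger subtree. The output is the label $\chi_i\in\{\pm1\}$ of the first true $t_i$.

Cut the list into $B=\lceil s/h\rceil$ consecutive blocks $E_1,\dots,E_B$ of length at most $h$. Define
$$p_l=\sum_{i\in E_l}\chi_i\,t_i\;q\Big(\sum_{j\in E_l,\ j<i}t_j\Big),\qquad p=3\sum_{l=1}^B4^{B-l}p_l.$$
If block $l$ has no true term, then $p_l=0$. Otherwise $p_l$ is within $1/4$ of the label of its first true term. For the first block $l$ with a true term, we get $\chi_Ap\ge3\cdot4^{B-l}(\frac34-\frac5{12})\ge1$.

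In both cases the bounds on the degree and on $|p|$ follow directly from the formulas. ∎

## Appendix D. Classification with Few Units

The *violation* of a literal is $\theta-x_j$ for $x_j>\theta$, and $x_j-\theta$ for $x_j\le\theta$. The $\ell_\infty$ distance from $x$ to a nonempty box is the positive part of its largest violation.

**Proof of Theorem 5(a).** The empty box is classified by a constant. Otherwise take $f=1-\frac2\gamma\sum(\text{violation})_+$. This equals $1$ on $A$ and is at most $-1$ on $\Omega_\gamma(A)\setminus A$. ∎

**Proof of Theorem 5(b).** Prune the tree so that every leaf has a nonempty cell. For a node $v$, let $\operatorname{viol}_v(x)$ be the largest violation among the literals on the path to $v$. Set it to $0$ at the root. Put
$$\delta=\frac{\gamma}{3s},\qquad \rho_v(x)=\operatorname{viol}_v(x)-3\delta\operatorname{depth}(v).$$
Each $\rho_v$ is a maximum of at most $s$ affine *pieces*, each bounded by $2$ in absolute value on $[0,1]^d$.

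*Step 1: a balanced search.* A state is a node $r$ together with a nonempty set $L$ of leaves below it. Start from the root and all leaves.

While $|L|>1$, fix a proper descendant $v$ of $r$ whose subtree contains between $|L|/3$ and $2|L|/3$ members of $L$. Such a node is found by repeatedly moving to the child that contains more members. There are two possible answers:

- *in* replaces $r$ by $v$ and keeps the members of $L$ in the subtree of $v$;
- *out* keeps $r$ and removes those members.

A *run* is a complete sequence of answers. It has length at most $h=\lceil\log_{3/2}s\rceil$ and ends with a single leaf, whose label we call the label of the run.

Call the answer *in* plausible at $x$ if $\rho_v(x)\le\delta$. Call the answer *out* plausible at $x$ if $\rho_v(x)\ge-\delta$.

*Step 2: plausible runs are correct.* Let $x\in\Omega_\gamma(A)$. Consider a run whose answers are all plausible at $x$, ending in the state $(r,\{\ell\})$. Either $r$ is the root or it received the answer *in*. In both cases
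$$\operatorname{viol}_r(x)\le(3\operatorname{depth}(r)+1)\delta.$$
Send $x$ down from $r$ according to the true outcomes of the tests. Every node $v$ met strictly below $r$ has
$$\operatorname{viol}_v(x)\le\max(\operatorname{viol}_r(x),0)\le(3\operatorname{depth}(r)+1)\delta.$$
Hence $\rho_v(x)\le-2\delta$, and $v$ did not receive the answer *out*. Neither did $r$ or its ancestors, since $L$ is nonempty.

The leaf that $x$ reaches from $r$ was therefore never removed, so it is $\ell$. This gives $\operatorname{viol}_\ell(x)<\gamma$. Thus $x$ is at distance less than $\gamma$ from the cell of $\ell$, and the label of the run is $\chi_A(x)$.

*Step 3: runs as affine functions.* Let $K=9/\delta$. For each run, and each choice of one piece of $\rho_v$ at every answer *out*, define
$$a(x)=\sum_{i:\ \text{answer }i\text{ is out}}K^{h+1-i}\cdot(\text{piece chosen at step }i)(x).$$
Let $\mathcal A$ be this indexed family, and let $\chi(a)$ be the label of the run. Then $|\mathcal A|\le(s+1)^h$ and $|a|\le4K^h$ on the cube. The terms after step $i$ have total absolute value at most $4K^{h-i}$.

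Suppose that answer $i$ is implausible at $x$. Keep the earlier answers and pieces, reverse answer $i$, and complete the run arbitrarily. If the new answer is *out*, choose the piece that is largest at $x$. The $i$th term increases by more than $\delta K^{h+1-i}$. So the new function $a'\in\mathcal A$ satisfies
$$a'(x)-a(x)>\delta K^{h+1-i}-8K^{h-i}\ge1.$$
By Step 2, for $x\in\Omega_\gamma(A)$ every $a$ with the wrong label has $a(x)\le\max_{a'\in\mathcal A}a'(x)-1$.

*Step 4: the network.* Let $\Gamma=|\mathcal A|+1$, and let $\Phi$ be the piecewise-linear interpolant of $t\mapsto\Gamma^t$ at the integers. It is positive and increasing, and $\Phi(t+1)=\Gamma\,\Phi(t)$. Set
$$f(x)=\sum_{a\in\mathcal A}\chi(a)\,\Phi(a(x)).$$
At $x\in\Omega_\gamma(A)$, a maximizing $a$ has the correct label, and its term exceeds the sum of all wrongly labelled terms. Hence $\chi_Af>0$ on the compact set $\Omega_\gamma(A)$, and a multiple of $f$ classifies $A$.

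On the cube, each $\Phi(a(x))$ is a network with $O(K^h)$ units. The total width is $O((s+1)^hK^h)=(s/\gamma)^{O(\log s)}$. ∎
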